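# Finite-Dimensional Filter of Stochastic Approximation Type for Bounded Nonlinear Systems with 1/n Minimax Error, and its Acceleration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The optimal filter of a nonlinear system is in general infinite-dimensional. This paper asks how much is lost by a recursive filter of fixed dimension. We assume that admissible states and outputs stay a bounded distance apart, and that some estimator recovers the current state and output with mean square error $O(1/m)$ from any $m$ consecutive observations in Gaussian noise. No smoothness, monotonicity or Lyapunov condition is imposed.

We show that a fixed number of stochastic approximation recursions, with $O(\log n)$ bits of memory, then gives error $O(n^{-1/2})$ at any prescribed confidence level. Under an observability inequality the mean square error is $O(1/n)$. If the normalized minimax error also vanishes with the noise level, the filter can be accelerated so that, in Gaussian noise, it comes within $\varepsilon/n$ of any estimator that uses the last $(1-\varepsilon)n$ observations. If the inequality holds in both directions of time, the same is true of estimators that use all observations. An example shows that $1/m$ cannot be replaced by $(\log m)/m$. The results concern dimension and memory, and do not bound computing time.

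**Keywords.** Nonlinear filter; Stochastic approximation; Finite-dimensional filter; Approximate sufficiency; Acceleration

## 1 Introduction

The Kalman filter is both optimal and finite-dimensional. For nonlinear systems these two properties rarely go together, and already the cubic sensor has no exact finite-dimensional filter [10]. The filter of stochastic approximation type, due to Pearson [15] and Wolverton [17], keeps the dimension fixed and asks only that the error tend to zero.

Yonemochi, Hatanaka, Uosaki and Chen [19] stabilized this filter by randomly varying truncations [5] around a reference trajectory, and proposed to accelerate it by Kesten's rule [11]. Their theorem treats scalar dynamics close to the identity under a Lyapunov condition, and their evidence for acceleration is numerical. This leaves open how far a filter of fixed dimension can be accelerated, and whether it can keep up with the optimal filter.

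The closest answers concern a constant parameter in a regular statistical model. Efficient recursions are classical under regularity and stability conditions [7], [14]. Gerber and Heine [8] treat multimodal likelihoods of independent, identically distributed data with a fixed number of particles, and obtain the almost sure rate $(\log n)^{(1+\varepsilon)/2}n^{-1/2}$. Hayashi and Tan [9] compress a sample from a locally asymptotically normal family into an approximately sufficient statistic of $O(\log n)$ bits, but their encoder sees the whole sample. Results for particular problems with limited memory are surveyed in [3].

This paper shows that, for bounded systems, a $1/m$ rate for the best filter is by itself enough to produce a finite-dimensional filter with that rate at any fixed confidence level. The system may be multidimensional, time-varying and nonsmooth. Section 3 proves this, together with a mean square bound under an observability inequality. Section 4 shows, under further conditions, that the constant can be matched as well. Section 5 verifies all the conditions for observable integrable systems, and shows that one extra logarithm in the optimal rate can force a polynomial loss.

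Several tools are borrowed. Estimation by tests between the points of a net is due to Le Cam [13] and Birgé [4], and approximate sufficiency to Le Cam [12]. Lemma 1 uses the relations between filtering error, mutual information and packing found in [6], [18]. Keeping one champion against a stream of challengers is familiar in selection with limited memory [1], [2].

## 2 Finite-Dimensional Filter of Stochastic Approximation Type

Consider the system

$$x_{n+1}=g_n(x_n)+v_n,\qquad n=1,2,\dots \tag{1}$$

observed through

$$y_n=f_n(x_n)+w_n,\qquad n=1,2,\dots \tag{2}$$

where $x_n\in\mathbb R^p$, $y_n\in\mathbb R^q$, and $f_n,g_n$ are known. The initial state and the deterministic disturbances $v_n$ are unknown. Prior knowledge about them is expressed by a nonempty set $\mathcal X$ of admissible trajectories $x=(x_n)$. The conventional filter is

$$\hat x_{n+1}=g_n(\hat x_n)+a_n\big(y_{n+1}-f_{n+1}(g_n(\hat x_n))\big). \tag{3}$$

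We allow a fixed number of recursions driven by residuals. A *finite-dimensional filter* keeps at most $K$ reference trajectories from $\mathcal X$, $K$ counters, and $K$ sums of the form

$$z_k=z_{k-1}+\big\langle f_k(h'_k)-f_k(h_k),\;y_k-f_k(h_k)\big\rangle , \tag{4}$$

where $h,h'$ are reference trajectories. If the sum is started from zero at time $s$, then $z_k/(k-s)$ is a stochastic approximation recursion with gain $1/(k-s)$.

Restarts, new references and the estimate are deterministic functions of the memory. References come from sets fixed in advance and are stored as labels. The sums are rounded, and the whole memory $Z_n$ must fit in $K\log(n+1)$ bits. This prevents the data from being hidden in the digits of a real number.

A *window* is an integer interval $I=(s,s+m]$ with $s\ge0$. Put

$$\xi_n(x)=(x_n,f_n(x_n)),\qquad d_I(x,x')^2=\sum_{k\in I}|f_k(x_k)-f_k(x'_k)|^2 .$$

For independent $N(0,\tau^2\mathrm{Id})$ noise, define the minimax error

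$$\mathcal R(m,\tau)=\sup_{s\ge0}\ \inf_{\psi}\ \sup_{x\in\mathcal X}E_x\big|\psi(y_{s+1},\dots,y_{s+m})-\xi_{s+m}(x)\big|^2 ,$$

where $\psi$ ranges over all estimators, with no restriction on memory. We use the following Conditions.

**B1.** There is an integer $B\ge1$ such that $|\xi_n(x)-\xi_n(x')|\le B$ for all $n$ and all $x,x'\in\mathcal X$.

**B2.** There are $\tau_0>0$ and $C_0$ such that $m\mathcal R(m,\tau_0)<C_0$ for all $m$.

**B3.** For a known $\sigma>0$ and all $u\in\mathbb R^q$,
$$E[e^{\langle u,w_n\rangle}\mid w_1,\dots,w_{n-1}]\le e^{\sigma^2|u|^2/2}.$$

**B4.** There is $C_1$ such that for all $x,x'\in\mathcal X$ and every window $I$ of length $m$ with last instant $n$,
$$|\xi_n(x)-\xi_n(x')|^2\le \frac{C_1}{m}\big(1+d_I(x,x')^2\big).$$

Below, $C$ denotes constants that depend neither on time nor on the true trajectory $x$.

## 3 Nonlinear Filter with Randomly Varying References

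**Theorem 1.** Assume Conditions B1, B2 and B3, and let $\varepsilon>0$. There is a finite-dimensional filter with the following properties.

(a) For some $C$, all $n$ and all $x\in\mathcal X$,
$$P_x\big(|\hat x_n-x_n|>Cn^{-1/2}\big)\le\varepsilon .$$

(b) If B4 also holds, there are $C,\gamma>0$ such that for all $n$, $x\in\mathcal X$ and $t>0$,
$$P_x\big(\sqrt n\,|\hat x_n-x_n|>t\big)\le Ce^{-t^\gamma}. \tag{5}$$
In particular $E_x|\hat x_n-x_n|^2\le C/n$. Moreover, $|\hat x_n-x_n|=O(n^{-1/2}(\log\log n)^{1/\gamma})$ with probability one. ◇

**Remark.** Under Gaussian noise of level $\tau_0$, the Cauchy–Schwarz inequality gives

$$P_{x'}(E)\ge P_x(E)^2\exp\big(-d_I(x,x')^2/\tau_0^2\big) \tag{6}$$

for each event $E$ determined by the observations in $I$. Take the estimator $\psi$ of B2 and $E=\{|\psi-\xi_n(x)|^2\le 2C_0/m\}$, so that $P_x(E)\ge1/2$. Chebyshev's inequality under $x'$ yields

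$$|\xi_n(x)-\xi_n(x')|^2\le \frac Cm\exp\big(d_I(x,x')^2/\tau_0^2\big). \tag{7}$$

If $\sqrt m\,|\psi-\xi_n|$ has Gaussian tails, uniformly over windows and trajectories, the same argument yields B4. Thus B2 and B4 both hold whenever some filter has errors like those of a Kalman filter converging at rate $1/m$. ◇

The construction rests on several lemmas. The first turns a rate of estimation into a bound on the number of distinguishable trajectories.

**Lemma 1.** Assume B1. Let $M\ge\ell\ge1$ and $\lambda\ge2$ be integers, and suppose $m\mathcal R(m,\tau)<C'$ for all $m>\ell$. Let the members of $S\subset\mathcal X$ be within distance $\rho$ of one trajectory $h$ on $(s,s+\ell]$, and more than $3(C'\lambda)^{1/2}$ from each other on $(s+M,s+\lambda M]$. Then
$$\log|S|\le c_1\big(1+\rho^2+C'\log(\lambda M/\ell)\big),$$
where $c_1$ depends only on $B$ and $\tau$. ◇

**Proof.** We may assume that $S$ is finite. Draw $x$ uniformly from $S$ and observe it on $(s,s+\lambda M]$ in Gaussian noise of level $\tau$. Comparison with the law under $h$ shows that the first $\ell$ observations carry mutual information at most $\rho^2/2\tau^2$. A later $y_k$ adds at most $V_k/2\tau^2$, where $V_k$ is the expected conditional variance of $f_k(x_k)$ given $y_{s+1},\dots,y_{k-1}$.

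By hypothesis some $\psi_k(y_{s+1},\dots,y_k)$ estimates $f_k(x_k)$ with mean square error at most $C'/(k-s)$. Given the observations before $k$, take two independent copies $u,u'$ of $f_k(x_k)$. By B1, the minimum of the two corresponding densities of $y_k$ has integral at least some $\beta(B,\tau)>0$. Since
$$|u-\psi_k|^2+|u'-\psi_k|^2\ge\tfrac12|u-u'|^2,$$
we get $2C'/(k-s)\ge\beta V_k$. The total information is therefore at most
$$\frac{\rho^2}{2\tau^2}+\frac{C'}{\beta\tau^2}\log\frac{\lambda M}{\ell}.$$

On $(s+M,s+\lambda M]$ the estimates $\psi_k$ have total mean square error at most $C'\lambda$. By Markov's inequality, the member of $S$ nearest to them equals $x$ with probability at least $1/2$. Fano's inequality finishes the proof. ◇

Say that $J=(s+M,u]$ *follows* $I=(s,s+m]$ if $m\le M$ and $u\le s+16M$.

**Lemma 2.** Assume B1 and B2. There are integers $r,D\ge1$ with the following property. Let $R\ge1$ be an integer, let $h\in\mathcal X$, and let $J$ follow $I$. Then there is a nonempty list $\mathcal L(h,I,J)$ of at most $(2RM/m)^D$ trajectories such that:

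1. every $x\in\mathcal X$ with $d_I(x,h)\le R$ is within distance $r$ of some member on $J$;
2. every member is within distance $r$ of some such $x$ on $J$;
3. all members lie in a set $\mathcal N_J$ that depends only on $J=(t,u]$ and has at most $(2Bt)^D$ elements. ◇

**Proof.** Put $r_1=3(32C_0)^{1/2}$. Let $S$ be a subset of the ball $\{x:d_I(x,h)\le R\}$ whose members are more than $r_1$ apart on $J$.

If $m\ge2R^2$, the first half of $I$ contains $R^2$ disjoint windows of length $\ell=\lfloor m/2R^2\rfloor$. Each member of $S$ is within distance $1$ of $h$ on one of them. If $m<2R^2$, use the single window $(s,s+1]$, on which the distance is at most $B$, and put $\ell=1$. In both cases $\ell\ge m/4R^2$.

For any of these windows $(s',s'+\ell]$, the number $M'=s+M-s'$ satisfies $\max(\ell,M/2)\le M'\le M$, and $J\subset(s'+M',s'+32M']$. Lemma 1 gives
$$|S|\le R^2\exp\big\{c_1\big(1+B^2+C_0\log(128R^2M/m)\big)\big\}\le(2RM/m)^D ,$$
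with $D$ independent of $R$.

The whole of $\mathcal X$ is a ball of radius $B$ on $(0,1]$, and $J$ follows $(0,1]$. Hence a maximal $r_1$-separated subset $\mathcal N_J$ of $\mathcal X$ satisfies (3). Now take $S$ maximal, replace each of its members by a nearest point of $\mathcal N_J$, and put $r=\lceil2r_1\rceil$. ◇

A list *covers* $x$ on $J$ if it has a member $h$ with $d_J(x,h)\le r$. The *score* of $h$ on $I$ is
$$V(h)=\sum_{k\in I}|y_k-f_k(h_k)|^2 .$$
Since $V(h')-V(h)=d_I(h,h')^2-2z$, with $z$ as in (4), scores can be compared recursively. We allow an error of at most $1$ in each computed difference of scores.

**Lemma 3.** Assume B3. Let $I$ start at a stopping time at which $h$, $h'$ and the length of $I$ are known. Suppose $d_I(x,h)\le r$ and $\Delta=d_I(h,h')\ge4r$. Then the conditional probability of $V(h')\le V(h)+1$ is at most $e^{-c\Delta^2}$, where $c=1/(128\sigma^2)$. ◇

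**Proof.** We have
$$V(h')-V(h)=d_I(x,h')^2-d_I(x,h)^2-2W,\qquad W=\sum_{k\in I}\langle f_k(h'_k)-f_k(h_k),w_k\rangle .$$
The first two terms together are at least $\Delta^2/2$. So the event implies $W\ge\Delta^2/8$, and B3 gives the bound. ◇

The next procedure searches a long list with a single sum.

**Tournament.** Take an ordered list of at most $N$ trajectories, where $N\ge4r$, and a window $J$ whose length is divisible by $N^5$. Divide $J$ into $N^2$ equal *slots*, and each slot into $N^3$ equal *parts*. The members take the lead in order. At the start of each slot, do the following.

- Look for the first member that the leader has not met during its lead and that is at distance at least $N$ from it on this slot.
- If there is one, compare their scores on the slot. If the leader has the larger score, the lead passes to the next member of the list.
- If there is none, stop. The squared distances from the leader to the unmet members add up to at most $N^3$ on this slot. Return the leader and the first part on which they add up to at most $1$.

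If the last member loses the lead, return it with the last part of $J$. There are at most $N(N-1)$ comparisons, so the slots suffice. The members already met need not be stored, because they are determined by the leader, the time at which it took the lead, and the current time.

**Lemma 4.** Assume B3, and let $h^*$ be a member with $d_J(x,h^*)\le r$. With conditional probability at least $1-N^2e^{-cN^2}$, the returned pair $(h,I)$ satisfies $d_I(x,h)\le r+1$, and $h$ does not come after $h^*$ in the list. ◇

**Proof.** By Lemma 3, with the stated probability $h^*$ wins every comparison in which it takes part. Then the lead never passes beyond $h^*$. The final leader is either $h^*$ or has not met $h^*$, so $d_I(h,h^*)\le1$. ◇

We now fix the constants. Put $a=100D^2$ and $b=5a+4$, and define $\delta$ by $(1-\delta)^{2b}=2^{-1/2}$. Choose an integer $R\ge\max(B,5r)$ such that

$$(2R)^De^{-c(R-r)^2}\le\delta . \tag{8}$$

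All lists of Lemma 2 are formed with this $R$. A *guess* is a pair $(h,I)$, and it is *correct* if $d_I(x,h)\le R$. As with the truncations of [19], every search is confined to a neighbourhood of a reference trajectory, but here the reference depends on the data.

**Refinement.** Given a guess $(h,I)$, let $I'$ be the window of twice the length that comes directly after $I$. Choose a member $h'$ of $\mathcal L(h,I,I')$ with the least score on $I'$, and return $(h',I')$.

This needs at most $(2R)^D$ sums. By Lemma 3 and (8), a correct guess is refined to a correct guess with conditional probability at least $1-\delta$.

A single chain of refinements is not enough. It takes $\log_2n$ steps to reach windows of length $n$, and lowering $\delta$ raises the dimension. We therefore make many attempts, each of which returns to short windows, and let the attempts test one another.

**The filter.** One *run* is made for each power of two $T$. Let $i_0$ be a large constant, with $2^{i_0}\ge32R$, and put $i_T=\lfloor b^{-1}\log_2T\rfloor$. If $i_T\le i_0$, the run outputs a fixed trajectory $h^\circ\in\mathcal X$. Otherwise it has phases $i=i_T,\dots,i_0+1$, on the consecutive windows
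$$J_i=(T+2^{-i}T,\ T+2^{1-i}T].$$

In phase $i$ write $L=2^i$ and $m=T/(8L^3)$. Unless $i=i_T$, the phase receives a list $\mathcal L_i$ of at most $L^a$ trajectories. The first half of $J_i$ is divided into $2L^2$ *rounds* of length $2m$.

*Step 1.* The first half of each round produces a guess. Hold a tournament on $\mathcal L_i$, with $N=L^a$, during the first $m/4$ instants. Refine the returned guess until its window has length $m/4$. In phase $i_T$, omit the tournament and start from $h^\circ$ on a window of length one; this guess is correct by B1.

*Step 2.* If there is no *champion*, the new guess becomes the champion. Otherwise let $(h,I)$ be the champion, $(h',I')$ the new guess, and $J$ the second half of the round. Hold a tournament on $J$, with $N=L^{4D}$, on the list $\mathcal L(h,I,J)$ followed by $\mathcal L(h',I',J)$. If the returned member comes from the second list, dismiss the champion and leave its place vacant.

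*Step 3.* Stop when one champion has survived $L$ tournaments, or when $L$ champions have been dismissed. This takes at most $L(L+1)$ rounds. Let $(h,I)$ be the last champion, and put

$$\mathcal L_{i-1}=\bigcup_{J}\ \bigcup_{h''\in\mathcal L(h,I,J)}\ \bigcup_{I''}\mathcal L(h'',I'',J_{i-1}). \tag{9}$$

Here $J$ runs over all second halves of rounds that come after $I$, and $I''$ over the $L^{20D}$ parts of $J$. The list (9) is determined by the label of the champion alone.

*Step 4.* After the last phase, form
$$\mathcal F=\bigcup_{h\in\mathcal L_{i_0}}\mathcal L\big(h,J_{i_0},(2T,8T]\big).$$
For $4T<n\le8T$, put $\hat x_n=h_n$, where $h\in\mathcal F$ has the least score on $(2T,n]$. For $n\le4$ use $h^\circ$.

We check that these steps are well defined.

- All lengths in Steps 1–3 are powers of two. Every part has length at least $T/L^b\ge1$.
- Step 1 makes at most $2bi$ refinements, and they take less than $m/2$ instants in total.
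- In Step 2, $J$ follows both $I$ and $I'$. Each of the two lists has at most $(32RL^2)^D\le L^{3D}$ members.
- In (9), $J_{i-1}$ follows $I''$, and each list has at most $(16RL^{20D+2})^D\le L^{(20D+3)D}$ members. Hence
$$|\mathcal L_{i-1}|\le 2L^2\cdot L^{3D}\cdot L^{20D}\cdot L^{(20D+3)D}\le L^{49D^2}\le(L/2)^a .$$
- The size of $\mathcal F$ is bounded independently of $T$.

The bound on $|\mathcal L_{i-1}|$ does not involve the size of the incoming list. This is why the phases can be chained.

**Lemma 5.** Assume B1–B3, and let $i_0$ be large enough. Suppose that $i=i_T$, or that $\mathcal L_i$ covers $x$ on $J_i$. Then $\mathcal L_{i-1}$ covers $x$ on $J_{i-1}$ with conditional probability at least $1-\exp(-L^{1/3})$. ◇

**Proof.** By Lemma 4 and (8), Step 1 gives a correct guess with conditional probability at least
$$\pi=\tfrac12(1-\delta)^{2bi}=\tfrac12L^{-1/2},$$
whatever happened in earlier rounds. Consider three events.

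1. Some tournament of Step 2 has a list that covers $x$, but violates the conclusion of Lemma 4 for the first covering member. This has probability at most $2L^2L^{8D}\exp(-cL^{8D})$.
2. $L$ champions are installed, and all are incorrect. This has probability at most $(1-\pi)^L$.
3. Some champion faces $L$ new guesses, and all are incorrect. This has probability at most $L(1-\pi)^L$.

Since $(1-\pi)^L\le\exp(-\sqrt L/2)$, the total is at most $\exp(-L^{1/3})$ for large $L$.

Suppose that none of these events occurs. By Lemmas 2 and 4, a correct champion is never dismissed. So the phase ends with a champion that has survived $L$ tournaments, and in one of them the new guess was correct.

The list of that tournament covered $x$, so it returned a correct guess $(h'',I'')$. Since the champion survived, $h''$ came from the champion's list. Thus $\mathcal L(h'',I'',J_{i-1})$ occurs in (9), and it covers $x$. ◇

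The last lemma is needed only for the statements that assume B4.

**Lemma 6.** Assume B1 and B4. For $I=(s,s+m]$, $n\ge s+m$ and $x,x'\in\mathcal X$,
$$|\xi_n(x)-\xi_n(x')|\le C\Big(\frac{n-s}{m}\Big)^{C_1}\frac{1+d_I(x,x')}{\sqrt m}.\qquad ◇$$

**Proof.** Put $S_j=1+d_{(s,s+j]}(x,x')^2$. Then $S_j-S_{j-1}\le\min(B^2,C_1S_j/j)$. So $S_j\le(1+B^2)S_{j-1}$ for all $j$, and $S_j\le e^{2C_1/j}S_{j-1}$ for $j\ge2C_1$. Hence $S_j\le C(j/m)^{2C_1}S_m$ for $j\ge m$. Apply B4 on $(s,n]$. ◇

**Proof of Theorem 1.** *Memory.* At most three runs are active at any time. Each stores the last champion of the preceding phase, the current champion, the current guess, a few counters, and a bounded number of references and sums. By Lemma 2(3), each label takes $O(\log T)$ bits.

Round each increment in (4) to a multiple of $T^{-2}$. This changes each difference of scores by less than $1$. Replace any residual of norm greater than $T$ by zero. Each sum then takes $O(\log T)$ bits.

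By B1 and B3, such a replacement occurs during a run with probability at most $Ce^{-T}$. Since $\sqrt T|\hat x_n-x_n|\le B\sqrt T$ always, this event affects only the constants in (a) and (b). For the same reason we may disregard bounded $T$.

*Part (a).* By Lemma 5, for $i_0\le i<i_T$,

$$P_x(\mathcal L_i\text{ does not cover }x\text{ on }J_i)\le\sum_{j>i}\exp(-2^{j/3}). \tag{10}$$

Take $i_0$ so large that this is at most $\varepsilon/3$ for $i=i_0$. If $\mathcal L_{i_0}$ covers $x$, then $\mathcal F$ covers $x$ on $(2T,8T]$. By Lemma 3, for $t\ge4r$ the trajectory chosen at time $n$ is then within $t+r$ of $x$ on $(2T,n]$, except with probability $|\mathcal F|e^{-ct^2}$. Choose $t$ so that this is at most $\varepsilon/3$, and apply (7).

*Part (b).* Define the pseudometric
$$e(h,h')=\sqrt T\max_{4T<n\le8T}|\xi_n(h)-\xi_n(h')|.$$
Call $h$ and $h'$ *$i$-linked* if $d_I(h,h')\le R$ on some window $I\subset(T,4T]$ of length at least $2^{-2bi}T$. All windows of guesses and lists in phase $i$ are this long. By Lemma 6, $i$-linked trajectories satisfy $e(h,h')\le C2^{Ci}$.

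By Lemma 2(2), two links join $h$ to each member of $\mathcal L(h,I,J)$. Consequently, whatever the observations are:

- four $i$-links join each member of $\mathcal L_{i-1}$ to the last champion of phase $i$;
- if $i<i_T$, at most $4bi$ further $i$-links join that champion to a member of $\mathcal L_i$;
- two $i_0$-links join each member of $\mathcal F$ to a member of $\mathcal L_{i_0}$.

Suppose that $\mathcal L_i$ covers $x$ on $J_i$. Then $x$ is $i$-linked to one member of $\mathcal L_i$, and any two members of $\mathcal L_i$ are joined by eight $(i+1)$-links. Adding up the links of phases $i,\dots,i_0+1$ gives
$$e_T:=\max_{h\in\mathcal F}e(x,h)\le C2^{Ci}.$$
For $i\ge i_T$ this bound always holds, because $e_T\le B\sqrt T$. Now (10) gives

$$P_x(e_T>t)\le Ce^{-t^\gamma} \tag{11}$$

for some $\gamma>0$, and (5) follows. For the almost sure rate, put $T=2^j$ and $t=(2\log j)^{1/\gamma}$ in (11), and use the Borel–Cantelli lemma. ◇

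## 4 Acceleration to Nearly Optimal Accuracy

Theorem 1 gives the right rate, but with a large constant. We now add finitely many sums (4), so that the memory retains almost all the information in the data. Two more Conditions are used.

**B4′.** Condition B4 holds with $n$ the first instant of $I$.

**B5.** $\displaystyle\inf_{\tau>0}\ \limsup_{m\to\infty}\ m\mathcal R(m,\tau)=0$.

Condition B5 holds, for instance, if for each small $\tau$ we have $\mathcal R(m,\tau)\le C\tau^2/m$ for large $m$. Together with B1 it implies B2.

**Theorem 2.** Assume B1 and B5, and let the $w_n$ be independent $N(0,\sigma^2\mathrm{Id})$ with $\sigma$ known. Let $0<\varepsilon<1$ and $Y_n=(y_k)_{\varepsilon n<k\le n}$. There is a finite-dimensional filter with the following properties for all large $n$.

(a) A random vector $Y_n^*$ can be generated from the memory $Z_n$, without knowledge of $x$, so that for every $x\in\mathcal X$ the laws of $Y_n^*$ and $Y_n$ differ by at most $\varepsilon$ in total variation.

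(b) If B4 also holds, then for every estimator $\varphi(Y_n)$ there is a function $\hat x_n$ of $Z_n$ such that

$$E_x|\hat x_n-x_n|^2\le E_x|\varphi(Y_n)-x_n|^2+\frac{\varepsilon}{n}\qquad\text{for all }x\in\mathcal X. \tag{12}$$

(c) If B4 and B4′ hold, then (a) and (b) hold with $Y_n=(y_1,\dots,y_n)$. ◇

**Remark.** The recursion does not depend on $\varphi$; only the output map does. In case (c), take $\varphi$ to be the conditional mean under any prior distribution and integrate (12). The finite-dimensional filter is then within $\varepsilon/n$ of the optimal Bayesian filter. No asymptotic normality of the posterior is required. ◇

**Proof of Theorem 2.** *Part (a).* Fix an integer $k$ with $2^{1-k}\le\varepsilon$, and put $\eta=\sigma\varepsilon/3$. Choose $i_0$ so that (10) is at most $\varepsilon/3$. Run $T$ will serve the times $2^kT<n\le2^{k+1}T$. For these times $(2T,n]$ contains $(\varepsilon n,n]$.

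For each $h\in\mathcal L_{i_0}$, take a maximal subset of $\{x':d_{J_{i_0}}(x',h)\le r\}$ whose members are more than $\eta$ apart on $(2T,2^{k+1}T]$. Let $h^1,\dots,h^{K'}$ be all the trajectories so obtained.

To bound $K'$, apply Lemma 1 with $(s,s+\ell]=J_{i_0}$, $M=2T-s$, $\lambda=2^{k+2}$ and $C'=\eta^2/(9\lambda)$. By B5 its hypothesis holds for some fixed $\tau$ and all large $T$. Thus $K'$ is bounded independently of $T$.

On $(2T,2^{k+1}T]$ keep the sums (4) for the pairs $(h^1,h^j)$, rounded as before. These trajectories are determined by the label of the last champion, and only $k+1$ runs are active at once. So the filter remains finite-dimensional.

Condition on the observations up to time $2T$. Except on an event of probability $\varepsilon/3+o(1)$, some $h^j$ is within $\eta$ of $x$ on $(2T,n]$. On that window define the vectors
$$u_j=\big(f_t(h^j_t)-f_t(h^1_t)\big)_t,\qquad u=\big(f_t(x_t)-f_t(h^1_t)\big)_t .$$
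Let $U$ be the matrix with columns $u_j$. The residual vector is $u+w$, and the unrounded sums are $z=U^{\top}(u+w)$.

Put $G=UU^\top$ and $A=(G+\eta^2\mathrm{Id})^{-1}G$. With an independent copy $w^*$ of $w$, generate

$$\rho^*=(G+\eta^2\mathrm{Id})^{-1}Uz+(\mathrm{Id}-A^2)^{1/2}w^* . \tag{13}$$

The first term equals $A(u+w)$, so $\rho^*$ has law $N(Au,\sigma^2\mathrm{Id})$. Since $\|(G+\eta^2\mathrm{Id})^{-1}U\|\le1/(2\eta)$,
$$|u-Au|\le|u-u_j|+|(\mathrm{Id}-A)u_j|\le\eta+\eta/2 .$$
Hence the laws of $\rho^*$ and $u+w$ differ by at most $\eta/\sigma=\varepsilon/3$. Adding the outputs of $h^1$ to $\rho^*$ and restricting to $(\varepsilon n,n]$ gives $Y_n^*$.

It remains to account for rounding. Outside an event of probability $o(1)$, rounding moves the first term of (13) by $O(1/T)$. By B1 we have $\|G\|=O(T)$, so the eigenvalues of $\mathrm{Id}-A^2$ are at least a constant times $1/T$. The law of $\rho^*$ therefore changes by $O(T^{-1/2})$ in total variation. This proves (a).

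*Part (b).* Run the filter of Theorem 1 alongside, with fixed parameters, and call its estimate $\tilde x_n$. By (5), we can choose $t\ge1$ such that for all $n$ and $x$,
$$4E_x\big[\,|\tilde x_n-x_n|^2;\ \sqrt n\,|\tilde x_n-x_n|>t\,\big]\le\frac{\varepsilon}{2n}.$$
Apply (a) with $\varepsilon/(8t^2)$ in place of $\varepsilon$, and keep the coordinates of $Y_n^*$ that $\varphi$ uses. Let $\Pi$ be the projection onto the ball of radius $t/\sqrt n$ about $\tilde x_n$, and put
$$\hat x_n=E[\Pi\varphi(Y_n^*)\mid Z_n].$$
This expectation is taken over the artificial noise only, so it does not depend on $x$.

If $x_n$ lies in the ball, then
$$|\Pi\varphi(Y^*_n)-x_n|^2\le\min\big(|\varphi(Y_n^*)-x_n|^2,\ 4t^2/n\big).$$
The expectation of the right side is at most $E_x|\varphi(Y_n)-x_n|^2+\varepsilon/2n$. If $x_n$ lies outside the ball, the left side is at most $4|\tilde x_n-x_n|^2$. Jensen's inequality now gives (12).

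*Part (c).* We must also generate the observations on $(0,2T]$. Let $h$ be the trajectory used at time $n$ by the auxiliary filter of part (b), and let $T'$ be the power of two with $4T'<n\le8T'$. By (11), there is $t\ge1$, independent of $k$, such that with probability at least $1-\varepsilon/3$,
$$|\xi_j(h)-\xi_j(x)|\le t/\sqrt{T'}\qquad\text{for }4T'<j\le8T'.$$

Under B4′, Lemma 6 holds with time reversed. It extends this bound to all $j\le4T'$, at the cost of a constant factor. Since $T/T'<2^{3-k}$, we get
$$d_{(0,2T]}(x,h)\le Ct\,2^{-k/2}.$$

Choose $k$ so large that this is at most $\sigma\varepsilon/3$, and carry out (a) with this $k$ and accuracy $\varepsilon/3$. Generate the first $2T$ observations as the outputs of $h$ plus fresh noise. On the event above, their conditional law given everything else is within $\varepsilon/3$ of the true law. So (a) holds for $(y_1,\dots,y_n)$, and the proof of (b) applies unchanged. ◇

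For time-invariant systems, the minimax constant is reached without B4′.

**Corollary.** Let $\mathcal X$ be the set of all orbits of a map $g:X\to X$, and let $f_n=f$. Assume B1, B4 and B5, with noise as in Theorem 2. Let $\mathcal R_n^*$ be the minimax mean square error for $x_n$ over all functions of $y_1,\dots,y_n$. Then
$$\inf\ \limsup_{n\to\infty}\ n\sup_{x\in\mathcal X}E_x|\hat x_n-x_n|^2=\limsup_{n\to\infty}\ n\mathcal R_n^*<\infty ,$$
where the infimum is over finite-dimensional filters. ◇

**Proof.** Finiteness follows from Theorem 1(b). The vector $Y_n$ consists of the first $m\ge(1-\varepsilon)n$ observations of another orbit. Apply (12) to a nearly minimax estimator for $m$ observations, and let $\varepsilon\to0$. The reverse inequality holds by definition. ◇

## 5 Examples

**Example 1**

This example belongs to the setting of the conventional theory. Let the system be scalar, with $x_1$ in a bounded interval, and suppose that
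$$|g_n(x)-g_n(x')-(x-x')|\le\gamma_n|x-x'|,\qquad\sum\gamma_n<\infty .$$
Let the difference quotients of all the $f_n$ lie in $[c_0,C]$ with $c_0>0$. Let $|v_n|\le\delta_n$, where $\sum_{k\ge n}\delta_k=o(n^{-1/2})$.

For $k\le n$ we have $|x_n-x_n'|\le C(|x_k-x_k'|+\sum_{j\ge k}\delta_j)$. This gives B1. Averaging over $k$ in the second half of a window gives B4.

For B5, start (3) from an admissible state in the middle of a window of length $m$. At the $j$-th step, taken at time $k$, use the gain $a_j=2/(c_0(j+j_0))$ with $j_0$ large. The root mean square error then obeys
$$e_{j+1}^2\le(1-c_0a_j)^2\big((1+\gamma_k)e_j+\delta_k\big)^2+\tau^2a_j^2 .$$
It therefore ends below $C\tau m^{-1/2}+o(m^{-1/2})$, and B5 holds.

**Example 2**

Let the states lie in a set $X$ that has a bi-Lipschitz embedding $\Phi$ into a torus. Suppose that along each trajectory, $\Phi(x_n)$ is a polynomial in $n$ of degree at most $\nu$, modulo one. This includes frequency and chirp tracking. It also includes integrable systems
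$$(\theta,I)\mapsto(\theta+\omega(I),I)$$
with bounded actions, written in any bi-Lipschitz coordinates.

Let $f$ be Lipschitz, and assume the finite-step observability condition $|x_n-x'_n|\le Cd_{(n-m_0,n]}(x,x')$ for some $m_0$. Nearby trajectories may diverge, and $f$ need not be monotone or differentiable. We show that B1, B4, B4′ and B5 hold, so that all parts of both theorems apply.

Condition B1 is clear. Let $e(n)$ be the torus distance between $\Phi(x_n)$ and $\Phi(x'_n)$. Differences of order $\nu+1$ of the polynomials vanish, so for every integer step $l$,
$$e(n)\le2^{\nu+1}\sum_{j=1}^{\nu+1}e(n+jl).$$
Let $n\in I=(s,s+m]$ with $m$ large. The number of steps $l$ for which all the $n+jl$ lie in $(s+m_0,s+m]$ is at least a constant times $m$. Squaring and averaging over these steps, and using the Lipschitz bounds, gives

$$C^{-1}d_I(x,x')\le\sqrt m\,\max_{n\in I}e(n)\le Cd_I(x,x'). \tag{14}$$

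This proves B4 and B4′, since short windows are covered by B1.

Let $\tau\le1\le t$. We claim that a $d_I$-ball of radius $t\tau$ contains at most $(2t)^{C}$ points that are $\tau$ apart.

- If $t\tau$ is below a small multiple of $\sqrt m$, take the representatives near zero of the differences from the centre. Their differences of order $\nu+1$ are small integers, hence zero. So they are real polynomials, and the claim follows from (14) by comparing volumes in a space of fixed dimension.
- Otherwise, discretize all coefficients in the variable $n-s$. This shows that the whole of $\mathcal X$ has at most $(Cm^{\nu+1/2}/\tau)^{C}$ such points, and here $m^{\nu+1/2}/\tau\le Ct^{2\nu+1}$.

Now take the trajectory of least score in a maximal $\tau$-separated set. Apply the computation of Lemma 3, without rounding and at noise level $\tau$, and sum over dyadic shells. The expected squared distance from $x$ is at most $C\tau^2$. By (14), $\mathcal R(m,\tau)\le C\tau^2/m$ for large $m$, which gives B5.

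**Example 3**

Consider a sinusoid whose amplitude, phase and frequency are all unknown:
$$\zeta_n=\zeta e^{\mathrm in\omega},\quad|\zeta|\le1,\qquad x_n=(\zeta_{n-1},\zeta_n),\qquad y_n=\zeta_n+w_n .$$
The noise is standard Gaussian in $\mathbb C=\mathbb R^2$.

Up to constant factors, $|\zeta_n-\zeta_n'|^2$ equals $(|\zeta|-|\zeta'|)^2+|\zeta||\zeta'|e(n)^2$, where $e(n)$ is the distance between the phases. So the averaging of Example 2 gives B4 and B4′, and B1 is clear. Least squares over a grid of $O(m^6)$ values of $(\zeta,\omega)$, with Lemma 3 and B4, gives
$$\mathcal R(m,1)\le C\,\frac{\log 2m}{m}.$$

Thus B2 holds up to one logarithm. Nevertheless, finite-dimensional filters lose a power of $n$. The proof adapts the hide-and-seek argument of Shamir [16].

**Proposition.** In Example 3, let a recursive filter use at most $H$ bits of memory at each time up to $n$, where $1\le H\le n$. For large $n$ and an absolute constant $c_2>0$,
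$$\sup_xE_x|\hat x_n-x_n|^2\ge c_2\,(nH\log n)^{-1/2}.\qquad ◇$$

**Proof.** Put $\alpha^2=1/(4\log n)$ and $M=\lceil42\,\alpha\sqrt{nH}\rceil$, so that $M\le n$ for large $n$. Put $\rho=\alpha/\sqrt M$. We compare the zero signal with the signals $\rho e^{2\pi\mathrm ijk/M}$, $j=1,\dots,M$.

Divide time into at most $2n/M$ blocks of length $M$, ignoring observations after $n$. On each block these signals are orthogonal and have norm $\alpha$. Their likelihood ratios are $\exp(\alpha G_j-\alpha^2/2)$, where the $G_j$ are independent standard normal variables under the zero signal.

Clip $\alpha G_j$ to $[-1,1]$, exponentiate, and normalize to mean one. Call the result $\Lambda_j$. The normalizer lies in $[1,e^{\alpha^2/2}]$, so $\Lambda_j$ is at least the true ratio wherever $|\alpha G_j|\le1$. Using $\Lambda_j$ as the likelihood ratio therefore changes the law of a block by $O(n^{-2})$ in total variation, and the law of the whole record by $o(1)$.

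The function $\Lambda_j$ is at least $e^{-2}$ and is $e\alpha$-Lipschitz in $G_j$. Gaussian concentration gives
$$E_0\exp\sum_jt_j(\Lambda_j-1)\le\exp(e^2\alpha^2|t|^2/2).$$
For an event $F$, put $\lambda_j=E_0[\Lambda_j\mid F]$. Jensen's inequality, optimized over $t$, gives
$$\sum_j(\lambda_j-1)^2\le2e^2\alpha^2\log\big(1/P_0(F)\big).$$

Fix the memory at the start of a block, and let $F$ run over the at most $2^H$ events that specify the memory at its end. The relative entropy of the null law of that memory with respect to the $j$-th law is
$$E_0[\lambda_j-1-\log\lambda_j]\le e^2E_0(\lambda_j-1)^2 .$$
The sum over $j$ is at most $2e^4\alpha^2H$.

By the chain rule, there is a $j$ for which the relative entropy of the final memory is at most $4e^4\alpha^2nH/M^2\le1/8$. By Pinsker's inequality, the two true laws of that memory then differ by at most $1/2$ for large $n$. The two states differ by at least $\rho$, so one of the two mean square errors is at least $\rho^2/8=\alpha^2/(8M)$. ◇

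## 6 Conclusion

For bounded nonlinear systems whose minimax error is $O(1/m)$ on every window, a fixed number of stochastic approximation recursions attains that rate at any prescribed confidence level. Under the observability inequality B4 it attains the rate in mean square. Under B4, B4′ and B5, with Gaussian noise, it can be accelerated to within $\varepsilon/n$ of any filter, including the optimal one. Example 3 shows that the corresponding statements fail at the rate $(\log m)/m$.

The dimension of the filter is large, and no efficient method for computing its lists has been given. We do not know whether B4 can be removed from the mean square statements.
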